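# What Deep Convolutional Kernels Represent: Low-Order Interactions that are Stable to Deformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functions of small norm in the RKHS of a deep convolutional kernel are known to be stable to deformations of the input. We prove a converse, which leads to a description of this space that makes no reference to the architecture. Every bounded, deformation-stable polynomial of degree $k$ on signals of side $N$ is uniformly approximated by an RKHS function of norm $(\log N)^{O(k)}$. For a suitable patch kernel, low degree and stability are also necessary for a polylogarithmic norm. As a consequence, kernel ridge regression competes with all such polynomials using $(\log N)^{O(k)}$ samples, for every joint distribution of signals and bounded labels. We show that this exponent is optimal up to a constant factor, that translation invariance alone requires $N^{\Omega(k)}$ samples, and that the required depth is of order $\log N/\log\log N$.

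## 1 Introduction

Convolutional architectures are often motivated by a property of the task: the label of an image changes little when the image is slightly deformed. Mallat (2012) and Bietti & Mairal (2019) proved that multi-scale convolutional representations share this property. Their results say that functions of small norm in the model are stable. Learning guarantees need the opposite inclusion, namely that a stable target has small norm.

Bietti (2022) studied approximation with convolutional kernels. That work argues that stability alone is too weak to remove the curse of dimensionality. It observes that low-degree polynomial kernels suffice at the upper layers, and describes the reproducing kernel Hilbert space (RKHS) of two- and three-layer kernels through interaction terms. The description is expressed with the inverse pooling operators of a given network. It leaves open which functions have small norm at large depth, and whether they can be recognized without knowing the network.

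We answer these questions at the scale of polylogarithmic norms, using two properties of a function: the order of its interactions and its modulus of stability. Our contributions are the following.

- We show that every bounded function that is stable and close to a low-degree polynomial is uniformly close to an RKHS function of small norm (Theorem 1). No locality, compositional structure or bound on the coefficients is assumed.
- We prove an inverse theorem, which yields an equivalence (Theorems 2 and 3). We also show that the depth we use is necessary (Theorem 4).
- We obtain polylogarithmic sample complexity for kernel ridge regression on arbitrary data, with a lower bound for all estimators (Theorems 6 and 7).

**Related work.** Our kernels follow Mairal (2016), Bietti & Mairal (2019) and Bietti (2022). Stability of given representations is also studied by Wiatowski & Bölcskei (2018), Getter & Trapasso (2026) and Chung (2026). We are not aware of a previous converse for convolutional kernels.

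Mei et al. (2021) and Misiakiewicz & Mei (2022) quantify gains from pooling in one layer, which are at most the number of pixels. Xiao (2022) and Cagnetta et al. (2023) study spectra of deep convolutional kernels. These analyses use uniform inputs on hypercubes, spheres or products of spheres. Wang & Wu (2023) obtain polylogarithmic sample complexity for convolutional networks when the target depends on few pixels, and for a specific quartic target.

The closest work is Bietti et al. (2021), who average a dot-product kernel over a set of permutations modeling deformations. Their gains are asymptotic, hold for uniform inputs on the sphere, and leave the exponent of the rate cursed by dimension. We also average over deformations, but only as a proof device.

Our proofs use randomly shifted grids (Arora, 1998), Fourier bounds on tensor norms (Varopoulos, 1967), and a grouping of interactions by scale as in multipole methods (Greengard & Rokhlin, 1987). We also use the branching-process view of compositional kernels (Daniely et al., 2017; Liang & Tran-Bach, 2022).

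## 2 Deep Convolutional Kernels and Deformations

Let $\Omega=(\mathbb Z/N\mathbb Z)^D$, and let $\mathcal X$ be the set of signals $x:\Omega\to\mathbb R^p$ with $\|x[u]\|_2\le1$ for all $u$. We write $|\cdot|$ for the sup norm on positions and for the induced distance on $\Omega$. Positive constants $c,C,C_0$ depend only on $D$, $p$ and the constant $A$ below.

Given a depth $L\ge1$, the ratio between consecutive scales is
$$s=\lceil N^{1/(L+2)}\rceil .$$
For $j\ge1$, let $B_j=\{-2s^j,\dots,2s^j-1\}^D$, and let $V_j$ be the uniform probability on $B_j$. We will choose the depth as follows:

$$\text{if } 3\le s_0\le N^{1/3},\text{ then } L=\Big\lfloor \frac{\log N}{\log s_0}\Big\rfloor-2 \text{ gives } s_0\le s\le 2s_0^{4/3}\text{ and } L\le\log N. \tag{1}$$

**Patch extraction.** Layer $\ell$ uses the patch shape $S_\ell=B_{\ell+2}$, with the normalized inner product. We work without downsampling, so that patches and filters grow with $\ell$. Proposition 5 treats downsampling.

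**Kernel mapping.** Patches are compared by $\kappa(\langle z,z'\rangle)$, where $\kappa$ is one of
$$\kappa_{\exp}(t)=e^{t-1},\qquad \kappa_{\rm sh}(t)=t\,e^{(t-1)/s}.$$
The second is close to linear, in the spirit of kernel shaping (Martens et al., 2021).

**Pooling.** For $\ell<L$, the filter $h_\ell$ is any probability supported in $B_\ell$. The last filter $h_L$ is global average pooling. We call a probability $h$ *regular at radius* $\rho\ge1$ if it vanishes for $|t|>\rho$ and
$$\sum_{|t|\le\rho}\ \max_{|e|\le r}\big|h[t+e]-h[t]\big|\le Ar/\rho\qquad\text{for all integers }r\ge1. \tag{2}$$
We fix $A$ large enough to include uniform filters on cubes, truncated Gaussians with bandwidth proportional to $\rho$, and the Dirac filter at radius $1$. We say that *pooling is regular* if $h_\ell$ is regular at radius $2s^\ell$ for each $\ell<L$.

For $x,x'\in\mathcal X$, set $K_0(a,a')=\langle x[a],x'[a']\rangle$ and
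$$K_\ell(a,a')=\mathbb E_{t,t'\sim h_\ell}\,\kappa\Big(\mathbb E_{v\in S_\ell}K_{\ell-1}(a+t+v,\,a'+t'+v)\Big), \tag{3}$$
where $t,t'$ are independent and $v$ is uniform. Our kernel is $K(x,x')=1+K_L(0,0)$, and $\mathcal H$ is its RKHS. We have $K(x,x)\le2$, and (3) can be evaluated in a number of operations polynomial in $|\Omega|$ and $L$.

**Deformations.** Let $\tau:\Omega\to\mathbb R^D$ be a displacement field. The deformed signal is $x\circ\sigma$, where
$$\sigma(u)=u+\lfloor\tau(u)+\vartheta\rfloor,\qquad \vartheta\text{ uniform on }[0,1)^D.$$
This is nearest-neighbor resampling with one random sub-pixel offset. Without the offset, arbitrarily small fields could move each pixel separately, and stability would be a much stronger requirement. For bounded $f:\mathcal X\to\mathbb R$, define
$$\omega_f(x,\delta)=\sup_{\mathrm{Lip}(\tau)\le\delta}\mathbb E_\vartheta|f(x\circ\sigma)-f(x)|,\qquad \omega_f(\delta)=\sup_{x\in\mathcal X}\omega_f(x,\delta).$$
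Translations are included, since they have Lipschitz constant zero.

**Order of interactions.** We measure it by
$$e_k(f)=\min_{\deg P\le k}\ \sup_{x\in\mathcal X}|f(x)-P(x)|,$$
where $P$ is a polynomial in the entries of $x$. Our reference class is
$$\mathcal F_k=\{f:\ \deg f\le k,\ \|f\|_\infty\le1,\ \omega_f(\delta)\le\sqrt\delta\text{ for all }\delta\ge0\}.$$

## 3 Approximation with Deep Convolutional Kernels

This section relates the RKHS norm to $\omega_f$ and $e_k(f)$ in both directions, and then examines the architecture. All proofs are in Appendix A.

### 3.1 Direct and Inverse Theorems

**Theorem 1 (Stable low-order functions have small norm).** *Let $k\ge1$ and $s\ge(2k)^{C_0k}L^4$. For every $f:\mathcal X\to[-1,1]$ there is $g\in\mathcal H$ with $\|g\|_{\mathcal H}\le s^{Ck}$ such that*
$$|f(x)-g(x)|\le\omega_f(x,s^{-1/2})+e_k(f)+s^{-1/2}\qquad\text{for all }x\in\mathcal X.$$

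For fixed $k$ and fixed accuracy, (1) lets us take $s$ to be a fixed power of $\log N$. All of $\mathcal F_k$ is then approximated with norm $(\log N)^{O(k)}$.

The proof averages a polynomial over a random deformation that translates nested cells rigidly. Away from cell boundaries, each monomial becomes a tree of products and convolutions, which the network computes cheaply. The difficulty is that a bounded polynomial can have coefficients whose absolute values sum to a power of $N$. Neither the boundary errors nor the norms can therefore be added monomial by monomial. We control both using only the supremum of the polynomial.

**Theorem 2 (Small norm implies stability and low order).** *Let $s\ge C_0L^4$ and let pooling be regular. Every $g\in\mathcal H$ satisfies*
$$\omega_g(\delta)\le Cs^2\sqrt\delta\,\|g\|_{\mathcal H}.$$
*If $\kappa=\kappa_{\rm sh}$, then also $e_k(g)\le2s^{-k/4}\|g\|_{\mathcal H}$ for all $k\ge1$.*

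The first inequality is a discrete counterpart of the stability bound of Bietti & Mairal (2019). Together, the two theorems identify the functions of polylogarithmic norm.

**Theorem 3 (Characterization).** *Take $\kappa=\kappa_{\rm sh}$ and regular pooling. For a sequence of functions $f_N$ on signals of side $N$, with values in $[-1,1]$, the following are equivalent.*

1. *For every $\varepsilon>0$ there are $k$ and $a$ such that, for all large $N$,*
$$e_k(f_N)+\omega_{f_N}\big((\log N)^{-a}\big)\le\varepsilon .$$
2. *For every $\varepsilon>0$ there is $a$ such that, for all large $N$, some depth with $(\log N)^5\le s\le(\log N)^a$ and some $g\in\mathcal H$ satisfy*
$$\|f_N-g\|_\infty\le\varepsilon,\qquad\|g\|_{\mathcal H}\le(\log N)^a .$$

### 3.2 The Roles of Depth, Pooling and Downsampling

At smaller depths, Theorem 1 gives norm $N^{O(k/L)}$. This dependence on $L$ cannot be avoided by choosing other patch and pooling sizes.

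**Theorem 4 (Depth is necessary).** *Consider the kernel (3) with arbitrary cubes as patches, and with $h_1,\dots,h_{L-1}$ regular at arbitrary radii. Let $\kappa$ be any power series with nonnegative coefficients such that $\kappa(1)=1$, $\kappa'(1)\le1+1/L$ and $\kappa''(1)\le3$. There is $f\in\mathcal F_2$ such that*
$$\|f-g\|_\infty\le c\quad\Longrightarrow\quad\|g\|_{\mathcal H}\ge \frac cL\,N^{1/(8L+8)} .$$

Thus, for fixed $k\ge2$, depth of order $\log N/\log\log N$ is necessary and sufficient to approximate $\mathcal F_k$ with polylogarithmic norm.

**Role of pooling.** Theorem 1 allows Dirac filters at the intermediate layers, while Theorem 2 fails for them. With such filters, the squared correlation of $x$ with a pattern of alternating stripes has norm at most $s^3$. Yet it changes by $1-o(1)$ under a deformation of size $4/N$ (Appendix A.2). Depth brings the stable functions into the model, and pooling keeps unstable ones out.

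**Downsampling.** Let $N=s^{L+2}$ and let $b\ge1$ be an integer. Define $K'$ by rounding the offsets $t,t',v$ in (3) down to multiples of $s^{\max(\ell-1-b,0)}$. This is a strided convolutional kernel, with strides at most $s$ and at most $4s^{b+3}$ samples per side in each patch.

**Proposition 5 (Strided kernels).** *Under the assumptions of Theorem 2, the balls of radius $R$ in the RKHSs of $K$ and $K'$ are at Hausdorff distance at most $CR\sqrt{Ls^{-b}}$ in sup norm.*

With $b$ a large enough multiple of $k$, Theorem 1 therefore holds for $K'$ with an additional error $s^{-1/2}$, and Theorem 6 below holds as well.

## 4 Generalization Properties

**Learning setting.** Let $(x,y)$ follow any distribution on $\mathcal X\times[-1,1]$, and let $R(f)=\mathbb E(y-f(x))^2$. Given $n$ i.i.d. samples, the kernel ridge regression estimator $\hat f_n$ minimizes $\frac1n\sum_i(y_i-g(x_i))^2+\lambda\|g\|_{\mathcal H}^2$.

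**Theorem 6 (Distribution-free generalization).** *Under the assumptions of Theorem 1, let $B=s^{Ck}$ be its norm bound, $n\ge B^2$ and $\lambda=1/(B\sqrt n)$. For every measurable $f:\mathcal X\to[-1,1]$,*
$$\mathbb ER(\hat f_n)-R(f)\le C\Big(\mathbb E_x\,\omega_f(x,s^{-1/2})+e_k(f)+s^{-1/2}+\frac{B}{\sqrt n}\Big).$$
*In particular, given $k$, $\varepsilon\in(0,1/2)$ and $N$ large enough, there is a depth for which*
$$n\ge(k^k\log N/\varepsilon)^{Ck}\quad\Longrightarrow\quad\mathbb ER(\hat f_n)\le\inf_{f\in\mathcal F_k}R(f)+\varepsilon .$$

Pixels may be arbitrarily dependent, and the regression function need not belong to any class. Stability of the comparison function is needed only on average over the data.

**Theorem 7 (Lower bounds).** *For each $k\ge2$ there is $c_k>0$ such that the following holds for large $N$. Any estimator whose expected risk is at most $\inf_{\mathcal F_k}R+c_k$ for all distributions needs*
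$$n\ge c_k(\log N/\log\log N)^{\lfloor k/2\rfloor}.$$
*If stability is replaced by translation invariance in the definition of $\mathcal F_k$, it needs $n\ge c_k|\Omega|^{\lfloor k/2\rfloor}$.*

At small fixed accuracy, the sample complexity of $\mathcal F_k$ is thus $(\log N)^{\Theta(k)}$, against $N^{\Omega(k)}$ under translation invariance alone. Methods that learn features can improve on the convolutional kernel for this class by at most a constant factor in the exponent.

## 5 Discussion and Concluding Remarks

We have characterized the functions of polylogarithmic norm for a family of deep convolutional kernels by two properties, low order and stability. Together these properties make learning efficient on any input distribution.

The results are asymptotic. Our constants are large, and the exponents in the upper and lower bounds agree only up to constant factors. We use non-homogeneous patch kernels, and the necessity of bounded degree is proved only for $\kappa_{\rm sh}$. It remains to find the exact exponents, and to treat homogeneous kernels and patches of constant size.

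## A Proofs

### A.1 Proof of Theorem 1 (stable low-order functions have small norm)

The assumption on $s$ gives $s^{L+2}/2\le N\le s^{L+2}$.

**Reduction to multilinear forms.** Let $P$ attain $e_k(f)$, so that $\|P\|_\infty\le2$. By Bernstein's lemma, a univariate polynomial of degree $k$ bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^k$ on the unit circle, and so are its coefficients. Applied to $t\mapsto P(tx)$, this bounds each homogeneous part of $P$ by $2(1+\sqrt2)^k$. Polarizing the part of degree $m$ costs a factor $m^m/m!\le e^m$.

Hence $P$ is $P(0)$ plus at most $kp^k$ terms of the form $2\cdot7^k\,\Lambda(z_1,\dots,z_m)$. Here $1\le m\le k$, each $z_l$ is one of the $p$ channels of $x$, and
$$\Lambda(z_1,\dots,z_m)=\sum_{u\in\Omega^m}G(u)\prod_{l=1}^m z_l[u_l],\qquad|\Lambda(z_1,\dots,z_m)|\le\prod_l\|z_l\|_\infty, \tag{4}$$
where the bound holds for all real signals $z_l$.

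**A random deformation.** We make an independent construction at each level $1\le j<L$. Let $w_j=N/s^{L+1-j}\in[s^{j+1}/2,s^{j+1}]$. The *block* of a pixel $u$ is
$$b_j(u)=\lfloor u/w_j\rfloor\in\Gamma_j:=(\mathbb Z/s^{L+1-j}\mathbb Z)^D .$$
Draw $\theta_j$ uniformly in $\Gamma_j$. The *cell* of a block $b$ is $\lfloor(b-\theta_j)/s\rfloor$, taken modulo $s^{L-j}$. Cells are cubes of side $sw_j\le s^{j+2}$. Give each cell an independent label with law
$$\nu_j=h_j*V_j^{*5},$$
so that labels have norm at most $12s^j$. Blocks inherit the label of their cell.

Let $\tau_j$ take the label of block $b$ at the point $w_jb$, and interpolate multilinearly between these points. Then $\mathrm{Lip}(\tau_j)\le24Ds^j/w_j\le48D/s$. At level $L$ there is one cell, $\Omega$, and $\tau_L$ is its label, which is uniform on $\Omega$. The field $\tau=\sum_j\tau_j$ satisfies $\mathrm{Lip}(\tau)\le48DL/s\le s^{-1/2}$. Therefore
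$$|f(x)-\mathbb EP(x\circ\sigma)|\le\omega_f(x,s^{-1/2})+e_k(f). \tag{5}$$

Let $\chi_j(u)$ be the indicator that the $3^D$ blocks $b_j(u)+e$, $e\in\{-1,0,1\}^D$, lie in one cell. Put $\chi=\prod_{j<L}\chi_j$. Pixels with $\chi=1$ have two properties.

- **Rigidity.** $\sigma(u)$ equals $u$ plus the sum of the labels of the $L$ cells containing $u$.
- **Nesting.** If two such pixels share a cell at level $j$, they share one at level $j+1$. For $j+1<L$, this holds because their distance is less than $sw_j=w_{j+1}$, so their blocks at level $j+1$ are equal or adjacent.

Our approximation is
$$g(x)=\mathbb E\,P\big(\chi\cdot(x\circ\sigma)\big).$$
Lemma 8 bounds its error, and Lemma 9 its norm.

**Lemma 8 (Cell boundaries can be erased).** *If $\Lambda$ satisfies (4) and $\|z_l\|_\infty\le1$, then*
$$\Big|\mathbb E\Lambda\big((z_l\circ\sigma)_l\big)-\mathbb E\Lambda\big((\chi\cdot(z_l\circ\sigma))_l\big)\Big|\le\frac{L\,(Cm\log s)^{Cm}}{s}.$$

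*Proof.* We insert the masks $\chi_j$ one at a time. To insert $\chi_j$, condition on $\vartheta$ and on all other levels, and drop the index $j$. Before the insertion, the value of the $l$-th argument at a pixel $u$ has the form
$$F_l\big(u;\ \text{labels of the blocks }b(u)+e,\ e\in\{-1,0,1\}^D\big).$$
The function $F_l$ is defined for arbitrary labels, is bounded by $1$, and does not depend on $\theta$.

Let $\mathcal I=[m]\times\{-1,0,1\}^D$ and $I=|\mathcal I|$. The *pattern* of $\beta\in\Gamma^m$ is the partition of $\mathcal I$ according to the value of $\lfloor(\beta_l+e)/s\rfloor$. Let $W_\pi(\beta)$ indicate that the pattern is $\pi$, and put
$$\bar W_\pi(b)=\mathbb E_\theta W_\pi(b_1-\theta,\dots,b_m-\theta).$$
Let $A_\pi(u)$ be the expectation of $\prod_lF_l(u_l;\cdot)$ when each class of $\pi$ receives one independent label. Call $\pi$ *bad* if it separates $(l,e)$ from $(l,e')$ for some $l,e,e'$. Inserting the mask subtracts exactly
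$$\sum_{\pi\text{ bad}}\ \sum_{u\in\Omega^m}G(u)\,\bar W_\pi\big(b(u_1),\dots,b(u_m)\big)\,A_\pi(u). \tag{6}$$

For a function on a finite abelian group, let $\|\cdot\|_{\mathbb A}$ be the sum of the moduli of its Fourier coefficients. This norm is submultiplicative, and does not increase under composition with an affine map. A character of $\Gamma^m$ is a product of unimodular functions of one variable, and $A_\pi$ is an average of products of functions of one pixel bounded by $1$. Splitting into real and imaginary parts and using (4), the inner sum in (6) is at most $2^m\|\bar W_\pi\|_{\mathbb A}$ in modulus. We bound this norm in three steps.

*Step 1: two blocks.* Let $E(\beta,\beta')=\mathbf 1\{\lfloor\beta/s\rfloor=\lfloor\beta'/s\rfloor\}$ on $\Gamma^2$. Suppose first that $D=1$ and $\Gamma=\mathbb Z/q\mathbb Z$. Then
$$\hat E(a,a')=\frac{d(a)d(a')}{qs}\,\mathbf 1\{a+a'\in(q/s)\Gamma\},\qquad d(a)=\sum_{r=0}^{s-1}e^{-2\pi \mathrm i ar/q}.$$
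We have $|d(a)|\le\min\{s,\,1/(2\,\mathrm{dist}(a/q,\mathbb Z))\}$. So the sum of $|d|$ over each of the $q/s$ cosets of $(q/s)\Gamma$ is at most $s(3+\log s)$, and $\|E\|_{\mathbb A}\le(3+\log s)^2$. Taking products over coordinates gives $\|E\|_{\mathbb A}\le H:=(3+\log s)^{2D}$ in general.

*Step 2: one pattern.* Order $\mathcal I$, and call the first element of each class of $\pi$ its leader. For $\alpha=(l,e)$ and $\alpha'=(l',e')$, write $E_{\alpha\alpha'}=E(\beta_l+e,\beta_{l'}+e')$. Then
$$W_\pi=\prod_{\alpha\text{ not a leader}}E_{\alpha,\,\mathrm{leader}(\alpha)}\ \prod_{\alpha\text{ leader}}\Big(1-\sum_{\alpha'<\alpha\text{ leader}}E_{\alpha\alpha'}\Big).$$
Indeed, while the earlier leaders occupy distinct cells, the factor of the next leader is the indicator that it occupies a new cell. Hence $\|W_\pi\|_{\mathbb A}\le(IH)^I$.

*Step 3: averaging a bad pattern.* A bad pattern that occurs separates $(l,0)$ from $(l,\pm e_i)$ for some $l$, coordinate vector $e_i$ and sign. This forces the $i$-th coordinate of $\beta_l$ to have one fixed residue $r$ modulo $s$ whenever $W_\pi(\beta)=1$. Substituting $\theta=b_l-\eta$, with $\eta$ uniform in $\Gamma$, gives
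$$\bar W_\pi(b)=\mathbb E_\eta\Big[\mathbf 1\{\eta_i\equiv r \bmod s\}\ W_\pi\big((b_{l'}-b_l+\eta)_{l'}\big)\Big].$$
For fixed $\eta$, the argument of $W_\pi$ is affine in $b$. Thus $\|\bar W_\pi\|_{\mathbb A}\le(IH)^I/s$.

There are at most $I^I$ patterns, so (6) is at most $2^m(I^2H)^I/s$ in modulus. Summing over the levels proves the lemma. ∎

**Lemma 9 (Norm of the masked average).** *Let $\Lambda$ satisfy (4), with $m\le k$, and let the $z_l$ be channels of $x$. For fixed $\theta_1,\dots,\theta_{L-1}$, the function $x\mapsto\mathbb E\Lambda\big((\chi\cdot(z_l\circ\sigma))_l\big)$ has RKHS norm at most $s^{Cm}$.*

*Proof.* We expand this function in tree features, and then compute each tree feature inside the network.

*Step 1: trees.* Consider $u\in\Omega^m$ with all $\chi(u_l)=1$. Let $\pi_0$ be the partition of $[m]$ into singletons. For $j\ge1$, let $\pi_j$ group the indices whose pixels share a cell at level $j$. By nesting, this is a chain of successively coarser partitions, ending with $\pi_L=\{[m]\}$.

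A chain is determined by giving, for each $l\ge2$, the first level at which $l$ joins a smaller index, and one such index. So there are at most $(mL)^m$ chains.

Fix a chain, and let $\mathcal U$ be the set of $u$ as above that produce it. Let $J_j(u,u')$ indicate that two pixels share a cell at level $j$, with $J_0=0$. If $j(l,l')$ is the first level at which $l$ and $l'$ are joined, then
$$\mathbf 1_{\mathcal U}(u)=\prod_l\chi(u_l)\prod_{l<l'}\big(J_{j(l,l')}-J_{j(l,l')-1}\big)(u_l,u_{l'}).$$
For $j\ge1$ we have $J_j(u,u')=\mathbb E\,\epsilon(u)\epsilon(u')$, where $\epsilon$ assigns independent signs to the cells. Thus (4) gives, for all real functions $\phi_l$,
$$\Big|\sum_{u\in\mathcal U}G(u)\prod_l\phi_l(u_l)\Big|\le2^{m^2}\prod_l\|\phi_l\|_\infty. \tag{7}$$

The distinct classes $T$ in the chain form a tree with fewer than $2m$ nodes and root $[m]$. Let $[i_T,j_T]$ be the interval of levels at which $T$ is a class. The parent of a non-root node $T$ first appears at level $j_T+1$.

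*Step 2: tree features.* Choose one pixel in each cell. Let $a_j(u)$ be the chosen pixel in the level-$j$ cell of $u$, and let $a_0(u)=u$. For non-root $T$, put
$$\Delta_T=a_{i_T}(u_{\min T})-a_{j_T+1}(u_{\min T}).$$
This is a function of one pixel. We represent it in $\mathbb Z^D$ with $|\Delta_T|\le s^{j_T+3}+s^{j_T+2}$.

Let $\nu_0,h_0,V_0$ all be the Dirac mass at $0$. By rigidity and telescoping, for $u\in\mathcal U$,
$$\sigma(u_l)=U+\sum_{T\ni l,\ T\ne[m]}(\Delta_T+\Xi_T).$$
Here $U$ is uniform on $\Omega$, and $\Xi_T$ has law $\nu_{i_T}*\dots*\nu_{j_T}$. These variables are independent, since they involve the labels of different cells. Remove one factor $V_{j_T}$ from the law of $\Xi_T$, and call the remaining convolution $\rho_T$.

Let $y=(y_T)_{T\ne[m]}$ range over integer vectors with $|y_T|\le s^{j_T+3}+2s^{j_T+2}$. Define $F^y_{\{l\}}=z_l$ and
$$F^y_T[a]=\prod_{T'\text{ child of }T}\ \sum_t\rho_{T'}[t]\,F^y_{T'}[a+y_{T'}+t],\qquad F^y(x)=\frac1{|\Omega|}\sum_aF^y_{[m]}[a].$$
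The contribution of $\mathcal U$ to our function is $\sum_yc_yF^y(x)$, where
$$c_y=\sum_{u\in\mathcal U}G(u)\prod_{T\ne[m]}V_{j_T}[y_T-\Delta_T].$$
By (7), $|c_y|\le2^{m^2}\prod_T\|V_{j_T}\|_\infty$. Counting the possible $y$ yields
$$\sum_y|c_y|\le2^{m^2}(Cs^{3D})^{2m}.$$
Since $s\ge2^m$ and $s\ge mL$, it remains to show that $\|F^y\|_{\mathcal H}\le s^{Cm}$.

*Step 3: the cost of one layer.* Let $q_0=0$, $q_\ell=\kappa(q_{\ell-1})$ and $\gamma_{\ell,r}=\kappa^{(r)}(q_{\ell-1})/r!$. Expanding $\kappa$ around $q_{\ell-1}$ in (3) shows that $K_\ell-q_\ell$ has the feature map
$$Z_\ell[a]=\mathbb E_{t\sim h_\ell}\bigoplus_{r\ge1}\sqrt{\gamma_{\ell,r}}\,\Big(|S_\ell|^{-1/2}\big(Z_{\ell-1}[a+t+v]\big)_{v\in S_\ell}\Big)^{\otimes r},\qquad Z_0=x.$$
Call $Y[a]=\langle w,Z_\ell[a]\rangle$ a *unit* of layer $\ell$, with *cost* $\|w\|^2$. Channels of $x$ are units of layer $0$ with cost $1$. A unit of layer $L$ has squared RKHS norm at most its cost.

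Write $(\phi\star Y)[a]=\sum_v\phi[v]Y[a+v]$. Let $Y_1,\dots,Y_r$ be units of layer $\ell-1$, and let $\phi_1,\dots,\phi_r$ be filters supported in $S_\ell$. Taking tensor products of weights shows that
$$h_\ell\star\prod_{i=1}^r(\phi_i\star Y_i)\ \text{ is a unit of layer $\ell$ with cost }\ \gamma_{\ell,r}^{-1}\prod_{i=1}^r|S_\ell|\,\|\phi_i\|_2^2\,\mathrm{cost}(Y_i). \tag{8}$$
For both choices of $\kappa$,
$$\gamma_{\ell,1}\le1,\qquad\prod_{\ell=1}^L\gamma_{\ell,1}\ge\frac1{2eL^2},\qquad\gamma_{\ell,r}\ge s^{-2r}\quad(2\le r\le s). \tag{9}$$
For $\kappa_{\rm sh}$, this follows from $q_\ell=0$ and $\gamma_{\ell,r}=e^{-1/s}s^{1-r}/(r-1)!$. For $\kappa_{\exp}$, we have $\gamma_{\ell,r}=q_\ell/r!$ with $1/e\le q_\ell\le1$, which gives the first and third bounds. Convexity gives $q_{\ell+1}-q_\ell\le\kappa'(q_\ell)(q_\ell-q_{\ell-1})$, and $\kappa'(0)=q_1$, so
$$\prod_{\ell=1}^L\gamma_{\ell,1}\ge q_L-q_{L-1}\ge\frac{(1-q_{L-1})^2}{2e}.$$
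Finally, $1-q_\ell\ge1/(\ell+1)$ follows by induction from $1-e^{-t}\ge t/(1+t)$.

*Step 4: computing $F^y$.* We proceed upwards in the tree. Let $T$ be a non-root node, with $i=i_T$ and $j=j_T$. Suppose that $h_i\star F^y_T$ is a unit of layer $i$, as is the case for leaves.

At the layers $\ell=i+1,\dots,j$, apply (8) with $r=1$ and $\phi=V_{\min(\ell+2,j)}$. The factor $|S_\ell|\|\phi\|_2^2$ equals $1$ for $\ell\le j-2$, and is at most $s^{2D}$ at the last two layers.

These steps use each of $h_i,\dots,h_j$ once, each $V_r$ with $i<r<j$ at most once, and $V_j$ at most three times. All are factors of $\rho_T$, which contains four copies of $V_j$. Let $\phi_T$ be the convolution of the unused factors, translated by $y_T$. Its support has radius at most $s^{j+3}+2s^{j+2}+24s^j<2s^{j+3}$, so it lies in $S_{j+1}$. Since $\phi_T$ is a probability with a factor $V_j$,
$$|S_{j+1}|\,\|\phi_T\|_2^2\le|S_{j+1}|\,\|V_j\|_\infty\le(4s^3)^D .$$
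Now apply (8) at layer $j+1$ to $T$ and its siblings, with these filters. The result is exactly $h_{j+1}\star F^y_{\mathrm{parent}(T)}$.

Once the root is formed, use $r=1$ and $\phi=V_{\ell+2}$ at any remaining layers. Global pooling then returns $F^y(x)$. By (9), the steps with $r=1$ attached to one node contribute at most $2eL^2$ through the factors $\gamma_{\ell,1}^{-1}$. The steps with $r\ge2$ contribute at most $s^{4m}$ in total through the factors $\gamma_{\ell,r}^{-1}$. The total cost is at most $(CL^2s^{7D})^{2m}s^{4m}\le s^{Cm}$. ∎

**Conclusion.** Constants have RKHS norm at most their modulus. Averaging Lemma 9 over the $\theta_j$ and summing over the forms gives $\|g\|_{\mathcal H}\le s^{Ck}$. By Lemma 8,
$$|g(x)-\mathbb EP(x\circ\sigma)|\le L(Ck\log s)^{Ck}/s\le s^{-1/2},$$
because $L\le s^{1/4}$, and $(Ck\log s)^{Ck}\le s^{1/4}$ when $C_0$ is large. Together with (5), this proves the theorem. ∎

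### A.2 Proof of Theorem 2 (small norm implies stability and low order)

**Tree expansion.** The coefficients of $\kappa$ form a probability distribution. Let $\mathcal T$ be a Galton–Watson tree with this offspring law, with its root at layer $L$, stopped at layer $0$. By *leaves* we mean the nodes at layer $0$, and $Z$ is their number.

Give each node $\alpha$ at layer $\ell$ an independent $t_\alpha\sim h_\ell$, where $h_0$ is the Dirac mass. If $\ell<L$, also give it an independent uniform $v_\alpha\in S_{\ell+1}$. Define positions by $y_{\rm root}=t_{\rm root}$ and $y_\alpha=y_{\mathrm{parent}(\alpha)}+v_\alpha+t_\alpha$. Expanding (3) gives
$$K(x,x')=1+\mathbb E_{\mathcal T,v}\langle\Psi_{\mathcal T,v}(x),\Psi_{\mathcal T,v}(x')\rangle,\qquad\Psi_{\mathcal T,v}(x)=\mathbb E_t\bigotimes_{\alpha\text{ leaf}}x[y_\alpha]. \tag{10}$$
Every $g\in\mathcal H$ is a constant plus $\langle w,\Psi(\cdot)\rangle$, with $\|w\|\le\|g\|_{\mathcal H}$.

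**Degree.** Each $\Psi_{\mathcal T,v}$ is a polynomial of degree at most $Z$, with norm at most $1$ on $\mathcal X$. Discarding the trees with $Z>k$ gives $e_k(g)\le\|g\|_{\mathcal H}\,\mathbb P(Z>k)^{1/2}$.

For $0\le t\le2\sqrt s$ we have $\kappa_{\rm sh}(t)\le te^{2/\sqrt s}$, and $e^{2L/\sqrt s}\le2$. Hence $\mathbb E\,s^{Z/2}=\kappa_{\rm sh}^{\circ L}(\sqrt s)\le2\sqrt s$. Markov's inequality gives $\mathbb P(Z>k)\le2s^{-k/2}$, as required.

**Stability.** We may assume $\delta\le1/2$, since $\|g\|_\infty\le\sqrt2\|g\|_{\mathcal H}$. Below, $\mathrm{TV}$ is the total variation distance between laws for fixed $\vartheta$.

**Lemma 10 (Deformations nearly commute with pooling).** *Let $\mathrm{Lip}(\tau)\le\delta\le1/2$. Then $\sigma$ is at most $2^D$-to-one. If $U$ is uniform on $\Omega$, and $t\sim h$ with $h$ regular at radius $\rho$, then for all $y,v$,*
$$\mathbb E_\vartheta\mathrm{TV}(\sigma(U),U)\le C\delta,\qquad\mathbb E_\vartheta\mathrm{TV}\big(\sigma(y+v+t),\ \sigma(y)+v+t\big)\le C\delta(1+|v|/\rho).$$

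*Proof.* Lift $\tau$ and $\sigma$ to $\mathbb Z^D$. The displacements $\sigma(u)-u$ and $\sigma(u')-u'$ differ by at most $\lceil\delta|u-u'|\rceil$. They differ at all with probability at most $D\delta|u-u'|$. So $\sigma(u)=\sigma(u')$ forces $|u-u'|\le1$, and a given point shares its image with another with probability at most $C\delta$. This proves the first two claims.

For the third, write $\sigma(y+v+t)=\sigma(y)+v+t+d(t)$, and let $\eta=\delta(|v|+\rho)$. For $|t|\le\rho$, we have $|d(t)|\le\lceil\eta\rceil$ and $\mathbb P_\vartheta(d(t)\ne0)\le\min(1,D\eta)$. The map $t\mapsto t+d(t)$ is injective on those $t$ for which $y+v+t$ does not share its image. The distance is therefore at most the $h$-mass of the other $t$, plus $\sum_{|t|\le\rho}|h[t+d(t)]-h[t]|$. By (2), its expectation is at most
$$C\delta+\min(1,D\eta)\,A\lceil\eta\rceil/\rho\le C\delta+C\eta/\rho .\qquad∎$$

Fix $\mathcal T$, $v$ and $\vartheta$. Couple $(\sigma(y_\alpha))_\alpha$ with a copy of $(y_\alpha)_\alpha$ from the root downwards, using an optimal coupling at each node whose parent is matched. In Lemma 10 we have $|v_\alpha|/\rho\le2s^3$ at every node, taking $\rho=1$ for leaves. The law of the $y_\alpha$ does not depend on $\vartheta$. So the probability of a mismatch, averaged over $\vartheta$, is at most $C\delta s^3|\mathcal T|$.

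The quantity $\|\Psi_{\mathcal T,v}(x\circ\sigma)-\Psi_{\mathcal T,v}(x)\|^2$ is at most four times the mismatch probability. Also $\mathbb E|\mathcal T|\le(L+1)(1+1/s)^L\le s$. Hence
$$\mathbb E_\vartheta\|\Psi(x\circ\sigma)-\Psi(x)\|^2\le C\delta s^4,$$
and Cauchy–Schwarz finishes the proof. ∎

**Failure without pooling.** Let $N=s^{L+2}$ be even, let $p=1$, and let $h_\ell$ be the Dirac mass for $\ell<L$. Apply (8) with $\phi[v]=(-1)^{v_1}/|S_\ell|$, taking $r=1$ for $\ell<L$ and $r=2$ for $\ell=L$. This yields
$$g(x)=\Big(|\Omega|^{-1}\sum_u(-1)^{u_1}x[u]\Big)^2,\qquad\|g\|_{\mathcal H}\le2eL^2s^2\le s^3.$$
For $x[u]=(-1)^{u_1}$ we have $g(x)=1$. For $\tau(u)=4N^{-1}\mathrm{dist}(u_1,N\mathbb Z)\,e_1$ we have $g(x\circ\sigma)=O(N^{-2})$.

### A.3 Proof of Theorem 3 (characterization)

Assume the first condition, and apply (1) with $s_0=(\log N)^{\max(5,2a)}$. Theorem 1 applies for large $N$. It gives error at most $\varepsilon+o(1)$ with polylogarithmic norm.

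Assume the second condition. Then $L\le\log N$, so Theorem 2 applies for large $N$ and gives
$$e_k(f_N)\le\varepsilon+2(\log N)^{a-5k/4},\qquad\omega_{f_N}(\delta)\le2\varepsilon+C(\log N)^{3a}\sqrt\delta .$$
Take $k=\lceil a\rceil$ and $\delta=(\log N)^{-7a}$. As $\varepsilon$ is arbitrary, both implications follow. ∎

### A.4 Proof of Theorem 4 (depth is necessary)

Let $M=N^{1/(2L+2)}$. If $M$ is bounded by a constant, $f\equiv1$ proves the claim, so assume that $M$ is large. The architecture has at most $2L$ *sizes*, namely the patch sides and the filter radii. Hence some interval $(a,aM]$, with $a=M^i$ and $0\le i\le2L$, contains none of them. Choose $\lambda\in[a\sqrt M/2,a\sqrt M]$ such that $N/\lambda$ is an integer.

We use one channel. Let $x^+$ and $x^-$ take independent random signs on the cubes of uniformly shifted grids with sides $\lambda$ and $\lambda/2$, respectively. Put $f_0(x)=\mathbb E\,x[U]x[U+t]$, with $U$ uniform on $\Omega$ and $t$ uniform on $\{|t|\le\lambda\}$. Lemma 10 gives $\omega_{f_0}(\delta)\le C\delta$, so a constant multiple $f$ of $f_0$ belongs to $\mathcal F_2$.

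For a grid of side $\lambda'$, the correlation at offset $t$ is $\prod_i(1-|t_i|/\lambda')_+$. Thus $\mathbb Ef_0(x^+)-\mathbb Ef_0(x^-)\to2^{-D}-4^{-D}$ as $M\to\infty$. Any $g$ sufficiently close to $f$ therefore satisfies
$$c\le\mathbb Eg(x^+)-\mathbb Eg(x^-)\le\|g\|_{\mathcal H}\,\|\mathbb E\Psi(x^+)-\mathbb E\Psi(x^-)\|, \tag{11}$$
with $\Psi$ as in (10).

Call two leaves *near* if all sizes on the path between them are at most $a$. Near leaves are at distance at most $3La$. So either grid separates them with probability at most $CLa/\lambda\le CL/\sqrt M$.

For any other pair, the difference of positions contains an independent summand of size greater than $aM$. Taking $r=\lceil 3\rho\rceil$ in (2) shows that regular filters are bounded by $C\rho^{-D}$. This summand therefore has point masses at most $C(aM)^{-D}$ on $\Omega$. So the two leaves are within distance $\lambda$ with probability at most $C/\sqrt M$.

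Outside these events, two leaves share a cube exactly when they are near, for both grids. The expectations of $\prod_\alpha x^\pm[y_\alpha]$ over the signs then coincide. Since $\mathbb EZ(Z-1)=(\kappa^{\circ L})''(1)\le3e^2L$, a union bound over pairs gives
$$\|\mathbb E\Psi(x^+)-\mathbb E\Psi(x^-)\|^2\le CL^2/\sqrt M .$$
By (11), $\|g\|_{\mathcal H}\ge cM^{1/4}/L$. ∎

### A.5 Proof of Proposition 5 (strided kernels)

For $1\le\ell<L$, (2) and (3) show that $K_\ell$ is $Cs^{-\ell}$-Lipschitz in each position. Rounding at layer $\ell+1$ therefore changes the argument of $\kappa$ by at most $Cs^{-b}$. There is no rounding at the first layer. Since $\kappa$ is $(1+1/s)$-Lipschitz on $[-1,1]$, induction gives $\|K-K'\|_\infty\le\eta:=CLs^{-b}$.

Let $\mu$ be a signed measure on $\mathcal X$ with total variation norm at most $1$. The supremum of $\int g\,d\mu$ over the ball of radius $R$ in $\mathcal H$ is $R(\iint K\,d\mu\,d\mu)^{1/2}$. Replacing $K$ by $K'$ changes this by at most $R\sqrt\eta$. The claim follows from Hahn–Banach separation in $C(\mathcal X)$. ∎

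### A.6 Proof of Theorem 6 (distribution-free generalization)

We recall the leave-one-out argument of Zhang (2003). Fit $n+1$ samples by minimizing $\sum_i(y_i-g(x_i))^2+n\lambda\|g\|_{\mathcal H}^2$. By the Sherman–Morrison formula, deleting sample $i$ multiplies its residual by at most $1+K(x_i,x_i)/(n\lambda)$. Exchangeability gives
$$\mathbb ER(\hat f_n)\le\Big(1+\frac2{n\lambda}\Big)^2\inf_{g\in\mathcal H}\big(R(g)+\lambda\|g\|_{\mathcal H}^2\big).$$
The infimum is at most $R(0)\le1$. So the function $g$ of Theorem 1 satisfies $\mathbb ER(\hat f_n)\le R(g)+9B/\sqrt n$. Since $|f-g|\le4$, we also have $R(g)-R(f)\le8\,\mathbb E|f-g|$. This proves the first claim.

For $f\in\mathcal F_k$, the bound is at most $C(s^{-1/4}+B/\sqrt n)$. The second claim follows from (1) with $s_0=(2k)^{C_0k}(C\log N/\varepsilon)^4$. ∎

### A.7 Proof of Theorem 7 (lower bounds)

We use one channel, and write $\|\cdot\|$ for the $L^2$ norm under the uniform probability on $\Omega$. Let $m$ be the largest integer such that $M^{2m+1}\le N$, where $M=m^3$. Then $m\ge c\log N/\log\log N$. Set
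$$\mu_j=NM^{-2(m+1-j)}\quad(1\le j\le m+1),\qquad\lambda_j=\lceil M\mu_j\rceil\quad(1\le j\le m).$$
Let $\psi_j$ be the uniform filter on $\{|t|\le\lambda_j\}$ minus the uniform filter on $\{|t|\le2\lambda_j\}$, and let $Q_j(x)=\|\psi_j*x\|^2$. We need these energies to be jointly stable, uniformly in the number of scales. The proof uses weighted martingales in the manner of Coifman et al. (1989).

**Lemma 11.** *For large $N$, all $x\in\mathcal X$ and $\mathrm{Lip}(\tau)\le\delta$,*
$$\sum_jQ_j(x)\le C,\qquad\mathbb E_\vartheta\sum_j|Q_j(x\circ\sigma)-Q_j(x)|\le C\sqrt\delta .$$

*Proof.* We may take $\delta$ below a small constant, since the first bound implies the second otherwise. Put $\eta=\delta+1/M$. Let $\Pi_j$ average over the boxes of the grid of side $\mu_j$. These grids are nested, so $d_j=\Pi_jx-\Pi_{j+1}x$ satisfies $\sum_j\|d_j\|^2\le1$. Let $J(v)=|\sigma^{-1}(v)|$. By Lemma 10, $J\le2^D$ and $\mathbb E_\vartheta\|J-1\|^2\le C\delta$.

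*(a) Preimages of boxes.* Every point $v$ is within distance $1$ of the range of $\sigma$. Indeed, if $u$ minimizes $r=|\sigma(u)-v|$, then the point $u+v-\sigma(u)$ shows that $r\le\lceil\delta r\rceil$. The preimage of a box of side $\mu_j$ has diameter $O(\mu_j)$. On a neighborhood of that size, $\sigma$ differs from a translation by $O(\delta\mu_j+1)$. Since $\mu_j\ge M$, comparing volumes gives $\Pi_jJ=1+O(\eta)$.

*(b) Weighted differences.* Put $x'_j=\Pi_j(Jx)/\Pi_jJ$ and $d'_j=x'_j-x'_{j+1}$. Then
$$x'_j-\Pi_jx=\Phi\big(\Pi_j((J-1)x),\ \Pi_jJ,\ \Pi_jx\big),\qquad\Phi(e,a,b)=\frac{e-(a-1)b}{a}.$$
On the relevant range, the three partial derivatives of $\Phi$ are $O(1)$, $O(1)$ and $O(\eta)$. Orthogonality of martingale differences gives
$$\sum_j\|d'_j-d_j\|^2\le C(\|J-1\|^2+\eta^2).$$

*(c) Only one scale matters.* The function $(x-x'_j)\circ\sigma$ sums to zero on the preimage of each box of side $\mu_j$. Its convolution with $\psi_j$ is therefore $O(1/M)$. The function $\psi_j*(x'_{j+1}\circ\sigma)$ is bounded, and vanishes at $u$ unless $\sigma(u)$ is within $O(\lambda_j)$ of a boundary of the grid of side $\mu_{j+1}$. This occurs for a fraction $O(1/M)$ of the pixels. Hence
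$$\|\psi_j*((x-d'_j)\circ\sigma)\|^2\le C/M.$$
For $\sigma=\mathrm{id}$ this reads $\|\psi_j*(x-d_j)\|^2\le C/M$, which proves $\sum_jQ_j\le C$.

*(d) Commutation at one scale.* At a pixel $u$, the difference $\psi_j*(d_j\circ\sigma)-(\psi_j*d_j)\circ\sigma$ is the integral of $d_j$ against a signed measure. By Lemma 10, its total variation has expectation at most $C\delta$. Its modulus is at most $C$ times the uniform probability on the cube of radius $5\lambda_j$ around $u+\lfloor\tau(u)\rfloor$. These centers do not depend on $\vartheta$, and each occurs for at most $2^D$ pixels. Cauchy–Schwarz gives
$$\mathbb E_\vartheta\|\psi_j*(d_j\circ\sigma)-(\psi_j*d_j)\circ\sigma\|^2\le C\delta\|d_j\|^2 .$$

Combining (b), (c) and (d), we obtain
$$\mathbb E_\vartheta\sum_j\|\psi_j*(x\circ\sigma)-(\psi_j*x)\circ\sigma\|^2\le C(\delta+m^{-2}).$$
Moreover, $\psi_j*x$ varies by $O(1/M)$ on each box of side $\mu_j$. So (a) gives
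$$\|(\psi_j*x)\circ\sigma\|^2=\langle J,(\psi_j*x)^2\rangle=(1+O(\eta))\,Q_j(x)+O(1/M).$$
By Cauchy–Schwarz, the expected sum in the lemma is at most $C(\sqrt\delta+1/m)$. This suffices when $\delta\ge m^{-2}$.

For smaller $\delta$, note that $Q_j$ is a signed sum of four terms $\mathbb E\,x[U+t]x[U+t']$, with $t,t'$ independent and regular. By Lemma 10, each changes by at most $C\delta$ in expectation. The sum is then at most $Cm\delta\le C\sqrt\delta$. ∎

Let $r=\lfloor k/2\rfloor$. For signs $\epsilon_I$ indexed by the subsets $I\subset[m]$ of size $r$, put
$$f_\epsilon=c'_k\sum_I\epsilon_I\prod_{j\in I}Q_j .$$
As a function of $(Q_j)_j$, this polynomial is bounded and Lipschitz on bounded sets of $\ell^1$, with constants independent of $m$ and $\epsilon$. By Lemma 11, $f_\epsilon\in\mathcal F_k$ when $c'_k>0$ is small enough.

Let $\zeta_j$ be a multiple of $2\pi/N$ nearest to $\pi/(2\lambda_j)$, and define
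$$x^I[u]=\frac1r\sum_{j\in I}\cos(\zeta_ju_1).$$
The formula for the Dirichlet kernel gives $\hat\psi_j(\zeta_je_1)=2/\pi+O(1/M)$, and $\hat\psi_i(\zeta_je_1)=O(M^{-2})$ for $i\ne j$. Thus $(Q_j(x^I))_j$ is within $o(1)$ of $\frac2{\pi^2r^2}\mathbf 1_I$ in $\ell^1$. It follows that $f_\epsilon(x^I)=\gamma\epsilon_I+o(1)$ uniformly, for some $\gamma\in(0,1]$ independent of $N$.

Take $I$ uniform and $(x,y)=(x^I,\gamma\epsilon_I)$, so that $R(f_\epsilon)=o(1)$. If $n\le\frac12\binom mr$, the test signal is absent from the sample with probability at least $1/2$. Averaging over independent uniform signs, any estimator has expected risk at least $\gamma^2/2$. This proves the first bound.

For the second, replace the $Q_j$ by the squared moduli $|\hat x(\zeta)|^2$ of the normalized Fourier coefficients, taking one frequency from each pair $\{\zeta,-\zeta\}$ with $\zeta\ne-\zeta$. For large $N$ there are at least $|\Omega|/3$ of them. They are translation invariant and sum to at most $1$. On the signals $x^I[u]=r^{-1}\sum_{\zeta\in I}\cos\langle\zeta,u\rangle$ they equal $\mathbf 1_I/(4r^2)$, and the same argument applies. ∎
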